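# Which layers of a product-form Petri net can be opened?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Haddad and Jugé compute the steady-state distribution of a live ergodic $\Pi^3$-net, whose top layer may be open, with pseudo-polynomially many arithmetic operations. They leave the opening of further layers as future work. We allow any set of layers to be open, and we identify the relevant parameter: the largest number $k$ of successive closed layers whose numbers have the same parity.

1. For live ergodic nets of unary size $s$, we show that $s^{O(k+1)}$ arithmetic operations suffice.
2. No polynomial bound independent of $k$ holds, unless the permanent has polynomial border complexity. Under the Shub–Smale $\tau$-conjecture, the exponent must grow linearly with $k$, whatever the pattern of open layers.
3. With markings in binary, computing the normalising constant is #P-complete under Turing reductions. This already holds for live closed nets with three places per layer, weights at most 2 and unit rates.

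## 1 Introduction

**Normalising constants.** A product form gives the steady-state probabilities of a system up to a common factor, which is a sum over all reachable states. For closed queuing networks, this sum can be evaluated by convolution [6] or by partial fractions and residues [2, 9]. For general loss networks it is #P-hard [10]. One therefore wants to know how much synchronisation a model may have before its normalising constant becomes intractable.

**Layered product-form nets.** Haddad, Mairesse and Nguyen [8] introduced closed $\Pi^3$-nets, in which the processes of each layer use resources of the layer below. Bouyer, Haddad and Jugé [3] obtained infinite-state systems by *opening* the top layer, that is, by deleting one of its places. For live ergodic nets, their algorithm uses a number of arithmetic operations polynomial in the size of the net, with weights and marking in unary. Algorithms for general product-form nets have been studied since [1]. We know of no published exact algorithm with such a guarantee for several open layers, and of no published lower bound for live $\Pi^3$-nets.

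Two improvements of [3] suggest themselves. Its authors expect that one place can be deleted in every layer at little extra cost, so that the environment may supply resources. One may also hope for a running time polynomial in the binary size of the marking.

**Our contributions.** Deleting a place in literally every layer is harmless, because all markings become reachable. The substantial question concerns the class that contains both those nets and the nets of [3], where each layer is either open or closed. List the closed layers in increasing order. The *index* $k$ is the length of the longest run of equal parity in this list.

- We compute the normalising constant of a live ergodic net of unary size $s$ with $s^{O(k+1)}$ arithmetic operations (Theorem 8). The nets of [3, 8] have $k\le1$.
- For every pattern of open layers of index $k\geq4$, we build nets with unit weights whose normalising constant encodes a permanent, and also a polynomial with many integer roots (Theorem 9). These reductions are unconditional. Assume either the $\tau$-conjecture or exponential border hardness of the permanent. Then a class of patterns admits a polynomial bound if and only if its index is bounded (Corollary 10).
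- We prove #P-completeness for binary markings, on one fixed sequence of closed nets with weights at most 2 (Theorem 11).

The algorithm keeps the invariants and the layer-by-layer summation of [3], but handles infinite sums through linear recurrences. The algebraic lower bounds use Strassen's elimination of divisions [13] and the generic-path argument, as in Shub and Smale [12]. They also use Bürgisser's idea of passing to border complexity to cope with exponential multiplicities [5]. A related reduction, from the permanent to knapsack polynomials, appears in [15].

The #P-hardness proof follows Dyer and Frieze [7] in reading a count off a piecewise polynomial volume. Its constraints form a path. Feasibility of path-like integer programs with bounded coefficients is NP-hard [4], but that reduction uses upper bounds on individual variables, which are not available here.

Section 2 defines the model and Section 3 describes its reachable markings. Section 4 states the complexity results. Full proofs are in the appendix.

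## 2 Partially open product-form Petri nets

**Notations.** Multisets of places are written as formal sums, and $\|m\|$ is the number of elements of $m$. We write $\mu^m=\prod_p\mu_p^{m(p)}$. A transition $b\to b'$ is enabled in a marking $m\ge b$, and leads to $m-b+b'$. The set of markings reachable from $m_0$ is $\mathcal R(m_0)$. The marking $m_0$ is *live* if every transition can eventually be fired from every reachable marking. Constant firing rates $\lambda(t)>0$ turn $\mathcal R(m_0)$ into a continuous-time Markov chain. When this chain is ergodic, $\pi$ denotes its steady-state distribution.

**Definition 1 (Closed $\Pi^3$-net [8]).** The set $\overline P$ of places is partitioned into layers $\overline P_1,\dots,\overline P_N$, each with at least two places.

- Each place $p$ has a *bag* $b_p=p+r_p$ and a *potential* $\mathsf{pot}(p)=\|r_p\|$.
- In layer 1, $r_p=0$. In layer $i\geq2$, $r_p$ is a multiset of places of maximal potential in layer $i-1$.
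- Transitions have the form $b_p\to b_q$, with $p\ne q$ in the same layer. They form a strongly connected graph on each layer.

Let $\mathsf{POT}_i$ be the maximal potential in layer $i$, and set $\mathsf{cin}(p)=\mathsf{POT}_i-\mathsf{pot}(p)\geq0$ for $p\in\overline P_i$. We assume $\mathsf{POT}_i\ge1$ for $i\ge2$, since otherwise the net splits into independent nets.

**Definition 2 (Partially open $\Pi^3$-net).** A *pattern* is a pair $(N,O)$ with $O\subseteq\{1,\dots,N\}$. A net with this pattern is given by a closed net $\overline{\mathcal N}$ and a place $e_i\in\overline P_i$ for each $i\in O$. These places are deleted together with their edges. Layers in $O$ are *open* and the others are *closed*. The *index* of the pattern is the largest number of successive terms of equal parity in the increasing list of closed layers.

We write $P_i$ and $P$ for the sets of remaining places. Unlike in [3], $\mathsf{POT}$ and $\mathsf{cin}$ always refer to $\overline{\mathcal N}$. The *size* of a marked net with transition set $T$ is
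$$s=|\overline P|+|T|+\max_i\mathsf{POT}_i+\|m_0\|.$$

The index is $0$ if all layers are open, and $1$ if the closed layers form a nonempty interval. It is $k$ if $N=2k+1$ and exactly the odd layers are open.

**Example 3 (Ladders).** Fix a pattern and an integer $n\ge1$. In the *ladder of width $n$*, layer $i$ contains a *hub* $a_i$ with bag $a_i+a_{i-1}$, where $a_0$ is omitted. Its other places are *leaves*, each equal to its own bag. A closed layer has $n$ leaves $q_{i,1},\dots,q_{i,n}$. An open layer has one leaf, which is deleted. The transitions are
$$a_i+a_{i-1}\rightleftarrows q_{i,l}\quad(i\text{ closed}),\qquad a_i+a_{i-1}\rightleftarrows 0\quad(i\text{ open}).$$
All edges have weight 1.

## 3 Qualitative analysis

An *extended marking* is a vector $m\in\mathbb Z^{\overline P}$ that is nonnegative on $P$. Set
$$n_i(m)=\sum_{p\in\overline P_i}m(p),\qquad \sigma_i(m)=\sum_{p\in\overline P_i}\mathsf{cin}(p)\,m(p),\qquad\sigma_{N+1}(m)=0 .$$
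Extend $m_0$ by zeros and let $C_i=n_i(m_0)+\sigma_{i+1}(m_0)$, so that $0\le C_i\le s^2$. The invariants are
$$n_i(m)+\sigma_{i+1}(m)=C_i.\tag{$I_i$}$$
Read from the top down, the invariants of the open layers determine the values $m(e_i)$ from the restriction of $m$ to $P$. We therefore identify a solution with its restriction.

For a closed layer $i<N$, the liveness condition is
$$n_i(m)\ge\min\big(\{\mathsf{POT}_{i+1}\}\cup\{\mathsf{pot}(p)\mid p\in\overline P_{i+1},\ m(p)>0\text{ or }p\text{ is deleted}\}\big).\tag{$L_i$}$$
If layer $N$ is closed, $(L_N)$ reads $n_N(m)\ge1$. For open layers, $(L_i)$ is void.

**Proposition 4.** *The marking $m_0$ is live if and only if it satisfies every $(L_i)$. In that case, $\mathcal R(m_0)$ is the set of solutions of all the $(I_i)$ and $(L_i)$.*

For closed nets, this is the content of the liveness and reachability theorems of [3, Section 3], which build on [8]. We deduce the general case from them. When all layers are open, it gives $\mathcal R(m_0)=\mathbb N^P$.

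**Example 5.** In a ladder, let $\ell_i$ be the total value of $m$ on the leaves of layer $i$, with $\ell_{N+1}=0$. The invariants are
$$m(a_i)+\ell_i+\ell_{i+1}=C_i.\tag{1}$$
Where the hubs are empty and $C_i=0$, the numbers $\ell_i$ alternate in sign. Only open layers allow $\ell_i<0$. So a single large population can be copied into successive closed layers when these have the same parity. This is the origin of the index.

## 4 Quantitative analysis

From now on $m_0$ is live.

### 4.1 Product form and cost model

The rates define a finite irreducible Markov chain on the bags of each layer. Let $\varphi$ be a positive invariant measure of these chains. Define $\mu_p$, from layer 1 upwards, by $\mu^{b_p}=\varphi(b_p)$, scaling $\varphi$ on each open layer so that $\mu_{e_i}=1$. The *normalising constant* is
$$Z(\mu)=\sum_{m\in\mathcal R(m_0)}\mu^m .$$
Let $K$ be the monoid of extended markings that solve the invariants with right-hand side $0$, and let
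$$\Omega=\{\mu\in\mathbb R_{>0}^P\mid \mu^r<1\text{ for all }r\in K\setminus\{0\}\}.$$

**Proposition 6.** *The net is ergodic if and only if $\mu\in\Omega$, and then $\pi(m)=\mu^m/Z(\mu)$. The set $\Omega$ is open and connected, it contains $(0,1)^P$, and $Z$ is analytic on it. For $\mu\in\Omega$, the sum of $\mu^m$ over the solutions of the invariants is finite for every integer right-hand side.*

We count arithmetic operations, because the exact answer may be too long to write down.

**Example 7.** Take a closed net with transitions $p_i+2p_{i-1}\rightleftarrows q_i+2q_{i-1}$, omitting $p_0$ and $q_0$, and let $m_0=2\sum_i q_i$. Give $q_1\to p_1$ rate 2 and every other transition rate 1. We may take $\mu_{q_i}=1$ and $\mu_{p_i}=2^{(-2)^{i-1}}$. For odd $N$,
$$1/\pi(m_0)=\prod_i(1+\mu_{p_i}+\mu_{p_i}^2)\ge2^{2^N}.$$
Thus the $\mu_p$ need not have polynomial bit size, contrary to an estimate in the appendix of [3]. When the rates are the input and $N$ is unbounded, the bound of [3] has to be read as a count of operations.

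An *arithmetic algorithm* receives the rates as real numbers. It uses the constants $0,1$, the operations $+,-,\times,/$ and comparisons, each at unit cost. The *cost* of a marked net is the least depth of such a computation tree that outputs $\pi(m_0)$ for all ergodic rates. This does not depend on how $\mu$ is scaled. Lower bounds on the cost hold even if the algorithm is tailored to the net.

### 4.2 Computing the steady-state distribution

**Theorem 8.** *There is an arithmetic algorithm that, given a live ergodic partially open $\Pi^3$-net of size $s$ and index $k$, computes $\mu$, $Z(\mu)$ and $\pi(m_0)$ in $s^{O(k+1)}$ steps.*

The algorithm computes the total weight $F_i(n)$ of the first $i$ layers as a function of $n=n_i\in\mathbb Z$. This function satisfies one linear recurrence on the positive side and another on the negative side. An open layer essentially exchanges the two orders. A closed layer forgets the positive order and multiplies the negative one by at most $s$, to give the new positive order. These factors accumulate only across odd numbers of open layers.

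### 4.3 Lower bounds in terms of the index

The *border complexity* $\underline L(f)$ of a complex polynomial is the least $L$ such that $f$ is a coefficientwise limit of polynomials computed by division-free circuits of size at most $L$, with arbitrary complex constants [5]. For $f\in\mathbb Z[t]$, $\tau(f)$ is the least number of operations $+,-,\times$ needed to obtain $f$ from $1$ and $t$. We write $\mathrm{per}_M$ for the generic $M\times M$ permanent.

**Theorem 9.** *There is an absolute constant $c$ with the following property. Fix a pattern with $N$ layers and index $k\ge4$, and let $\kappa=k-2$. The ladder of width $n$ has a live marking, with at most one token per place, whose cost $\Gamma$ satisfies:*

1. *if $M=\kappa d$ with $d\ge1$, and $n=2\binom Md$, then $\underline L(\mathrm{per}_M)\le M^c\big(\Gamma+(Nn)^c\big)$;*
2. *for every $n$, some nonzero $f\in\mathbb Z[t]$ with $\tau(f)\le c\,(\Gamma+Nn)^2$ has at least $n^\kappa$ distinct integer roots.*

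We draw consequences under three standard hypotheses.

- **(H1)** $\underline L(\mathrm{per}_M)$ is not polynomially bounded.
- **(H2)** $\underline L(\mathrm{per}_M)$ is not $2^{o(M)}$.
- **(H3)** The $\tau$-conjecture [12]: a nonzero $f\in\mathbb Z[t]$ has at most $(1+\tau(f))^{O(1)}$ distinct integer roots.

**Corollary 10.**

1. *Under (H1), the cost of live partially open $\Pi^3$-nets is not polynomially bounded in $s$, even with unit weights and at most one initial token per place.*
2. *Under (H2), respectively (H3), there is $\delta>0$ such that the following holds for every pattern of sufficiently large index $k$. If the live nets with this pattern have cost $O(s^e)$, then $e\ge\delta k/\log k$, respectively $e\ge\delta k$.*
3. *Under (H2) or (H3), the live nets whose pattern belongs to a given set have polynomial cost if and only if the index is bounded on that set.*

According to [15, Section 5], a preprint of November 2026 proves a border lower bound $\exp(\Omega((\log M/\log\log M)^2))$ for the permanent. This would establish (H1) and make item 1 unconditional. We know that result only at second hand, so we keep (H1) as a hypothesis.

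### 4.4 Markings in binary

Let $\mathcal H_N$ be the closed net whose layer $i$ has places $p_{i,0},p_{i,1},p_{i,2}$. The bag of $p_{i,j}$ is $p_{i,j}+(2-j)\,p_{i-1,0}$, where $p_{0,0}$ is omitted. The three bags of each layer form a directed cycle, and all rates are 1. We may then take $\mu=1$, so that $Z=|\mathcal R(m_0)|=1/\pi(m_0)$. This integer has polynomially many bits, and we return to the Turing model.

**Theorem 11.** *Given $N$ and a live marking $m_0$ of $\mathcal H_N$, listed in binary, computing $Z$ is #P-complete under polynomial-time Turing reductions.*

So, unless $\mathrm P=\mathrm P^{\#\mathrm P}$, the dependence on $\|m_0\|$ in [3] cannot be replaced by a polynomial running time in $\log\|m_0\|$, even for bounded weights.

## 5 Conclusion

The pseudo-polynomial bound of [3] extends to every class of patterns of bounded index, however many layers are open. Under (H2) or (H3) it extends to no other class of patterns, and under (H3) the exponent $O(k+1)$ has the right order. The unary encoding of the marking is needed even without open layers, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

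These lower bounds concern exact computation and do not exclude efficient approximation. We leave open whether border complexity can be replaced by ordinary circuit complexity in Theorem 9.

---

# Appendix

## A Proofs of Section 3

**Proof of Proposition 4.** For an extended marking $m$, let $m^\Lambda$ be obtained by adding $\Lambda$ tokens to every deleted place. For all large $\Lambda$:

- $m^\Lambda$ is a marking of $\overline{\mathcal N}$.
- It satisfies the liveness conditions of $\overline{\mathcal N}$ if and only if $m$ satisfies every $(L_i)$. Indeed, each deleted place is marked and each open layer holds many tokens.
- It has the same invariants as $m_0^\Lambda$ if and only if $m$ satisfies every $(I_i)$.

Every firing sequence of $\overline{\mathcal N}$ is one of the partially open net. Conversely, a finite firing sequence from $m_0$ can be fired from $m_0^\Lambda$ for all large $\Lambda$. It then leads to $m^\Lambda$, for an extended marking $m$ independent of $\Lambda$.

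In both nets, a firing $b\to b'$ can be undone along a path of bags from $b'$ to $b$. So a marking is live as soon as each transition occurs in some firing sequence from it. Hence $m_0$ is live if and only if $m_0^\Lambda$ is live for all large $\Lambda$. Both assertions now follow from the closed case. ∎

## B Proofs of Section 4

### B.1 Product form

**Proof of Proposition 6.** Fix a reachable marking $m$ and a bag $b$ with $b\le m$ on $P$. Multiplying the balance equation of $\varphi$ at $b$ by $\mu^{m-b}$ gives
$$\mu^m\sum_{t:\,b\to b'}\lambda(t)=\sum_{t:\,b'\to b}\mu^{m-b+b'}\lambda(t).$$
Summing over these bags shows that $m\mapsto\mu^m$ is an invariant measure. The chain is irreducible and has bounded rates. So it is ergodic exactly when $Z(\mu)<\infty$, and then $\pi(m)=\mu^m/Z(\mu)$.

Adding an element of $K$ preserves every $(I_i)$ and $(L_i)$. Thus $m_0+K\subseteq\mathcal R(m_0)$, and $Z(\mu)<\infty$ implies $\mu\in\Omega$.

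Conversely, fix any right-hand side and order the solutions by their coordinates in $P$. The difference of two comparable solutions lies in $K$. By Dickson's lemma, $K$ is finitely generated and the solutions form a finite union of translates of $K$. For $\mu\in\Omega$, their total weight is bounded by a finite sum of products of convergent geometric series.

In the coordinates $\log\mu_p$, the set $\Omega$ is defined by finitely many strict linear inequalities. It is therefore open and connected, and it clearly contains $(0,1)^P$. Every point of $\Omega$ is strictly dominated by another one, so the power series $Z$ is analytic there. ∎

### B.2 The upper bound

A sequence $(g_j)_{j\ge0}$ has *order* at most $r$ if a nonzero polynomial of degree at most $r$ in the shift operator annihilates it. Equivalently, $g_j=uA^jv$ for an $r\times r$ matrix $A$. Equivalently again, its generating function is $U/V$ with $V(0)=1$, $\deg V\le r$ and $\deg U<r$. We use the following standard facts.

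- Order is subadditive. Prepending $h$ terms increases it by at most $h$.
- Passing to $(\theta^jg_{aj+b})_j$, with $a,b\in\mathbb N$, does not increase it.
- From the first $2r$ terms, one computes the reduced fraction $U/V$, and a matrix representation, in $r^{O(1)}$ operations [11]. This gives further terms. It also gives $\sum_jg_j=U(1)/V(1)$ whenever that series converges, by Abel's theorem.

For $G:\mathbb Z\to\mathbb R$, let $\rho^+(G)$ and $\rho^-(G)$ be the orders of $(G(j))_{j\ge0}$ and $(G(-j))_{j\ge0}$. Given a bound $R$ on both, we represent $G$ by its values on $[-2R,2R]$.

Let $F_i(n)$ be the sum of $\mu^m$ over the extended markings of layers $1,\dots,i$ that satisfy $n_i(m)=n$ and all $(I_j),(L_j)$ with $j<i$. Then $Z=F_N(C_N)$. Write $\delta_h$ for the indicator function of $h$, and set $F_0=\delta_0$ and $C_0=0$.

For $Q\subseteq P_i$, define
$$\Phi_QG(n)=\sum_x\mu^x\,G\big(C_{i-1}-\sigma_i(x)\big).$$
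Here $x$ ranges over the extended markings of layer $i$ that have $n_i(x)=n$ and vanish on $P_i\setminus Q$. If $i=1$ or layer $i-1$ is open, then $F_i=\Phi_{P_i}F_{i-1}$.

Otherwise, let $\theta=\mathsf{pot}(e_i)$ if layer $i$ is open, and $\theta=\mathsf{POT}_i$ if it is closed. Condition $(L_{i-1})$ fails exactly when $h=n_{i-1}(m)$ is less than $\theta$ and all marked places of $P_i$ belong to $Q_h=\{p\in P_i\mid\mathsf{pot}(p)>h\}$. Hence
$$F_i=\Phi_{P_i}F_{i-1}-\sum_{0\le h<\theta}\Phi_{Q_h}\big(F_{i-1}(h)\,\delta_h\big).\tag{2}$$

**Lemma 12.** *Let $\mu\in\Omega$, and let $0\le G\le F_{i-1}$ have orders at most $R$. Then $\Phi_QG$ is finite, and its representation is computable in $(sR)^{O(1)}$ operations. Moreover:*

- *if layer $i$ is closed, $\Phi_QG$ vanishes on negative integers and $\rho^+(\Phi_QG)\le s\,(\rho^-(G)+s^2)$;*
- *if layer $i$ is open, $\rho^\pm(\Phi_QG)\le\rho^\mp(G)+2s^2$.*

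*Proof.* Suppose layer $i$ is closed. The sums are then finite, and empty for $n<0$. The sequence $j\mapsto G(C_{i-1}-j)$ has order at most $r=\rho^-(G)+s^2$. Writing it as $uA^jv$, we get
$$\sum_{n\ge0}\Phi_QG(n)\,z^n=u\prod_{p\in Q}\big(I-z\mu_pA^{\mathsf{cin}(p)}\big)^{-1}v .$$
By Cramer's rule, the order is at most $\max(1,|Q|r)\le sr$. The first terms are obtained by multiplying truncated series.

Suppose layer $i$ is open. Put $c=\mathsf{cin}(e_i)$ and $d_p=\mathsf{cin}(p)-c$. Eliminating $x(e_i)$ gives $\sigma_i(x)=cn+\sum_{p\in Q}d_px(p)$. Therefore
$$\Phi_QG(n)=\Big(\prod_{p\in Q}S_p\Big)G\,(C_{i-1}-cn),\qquad\text{where }S_pH(j)=\sum_{x\ge0}\mu_p^x\,H(j-d_px).$$
All these series converge. Indeed, the value at $j$ of any partial product applied to $G$ is at most $(\prod_{p\in P_i}S_p)F_{i-1}(j)$. For $i\geq2$, this is a sum of $\mu^m$ over distinct solutions of the invariants with right-hand side $(C_1,\dots,C_{i-2},j,0,\dots,0)$. For $i=1$ it is a sum over a subset of $K$. Proposition 6 applies in both cases.

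Next, we have
$$S_pH(j)-\mu_p\,S_pH(j-d_p)=H(j)\qquad(j\in\mathbb Z).$$
If $d_p\ne0$, then on each half-line a shift polynomial of degree $|d_p|$ maps $S_pH$ to $H$ or to a forward shift of $H$. Thus $\rho^\pm(S_pH)\le\rho^\pm(H)+|d_p|$. If $d_p=0$, then $S_pH$ is a multiple of $H$, and the same inequality holds. Altogether the operators $S_p$ add at most $s^2$ to each order. Since $c\geq0$, the substitution $j=C_{i-1}-cn$ exchanges the two bounds and adds at most $C_{i-1}\le s^2$.

Finally, $S_pH(j)$ is the sum of a convergent series whose terms have order at most $\max\rho^\pm(H)+|j|+1$. So it is computable with polynomially many operations. We apply the $S_p$ one at a time. ∎

**Proof of Theorem 8.** Gaussian elimination gives $\mu$ in $s^{O(1)}$ operations. Formula (2) has at most $s$ correction terms, with $\rho^+(\delta_h)\le s$ and $\rho^-(\delta_h)\le1$. Write $\rho_i^\pm=\rho^\pm(F_i)$, so that $\rho_0^\pm=1$. As $s\ge4$, Lemma 12 yields
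$$\rho_i^\pm\le\rho_{i-1}^\mp+s^5\quad(i\text{ open}),\qquad\quad \rho_i^+\le s\rho_{i-1}^-+s^5,\quad\rho_i^-\le1\quad(i\text{ closed}).$$

Let $i$ be closed. Let $j$ be the preceding closed layer, or $0$ if there is none. The signs are exchanged $i-j-1$ times between them, so
$$\rho_i^+\le\begin{cases}s\rho_j^++s^7&\text{if }j>0\text{ and }i-j\text{ is even},\\ s+s^7&\text{otherwise.}\end{cases}$$
The first case occurs at most $k-1$ times in a row. Hence $\rho_i^+\le s^k+ks^{k+6}$ on closed layers, and all $\rho_i^\pm$ are at most $R=s^{k+8}$.

Using this bound, we compute $F_1,\dots,F_N$ by $O(s^2)$ applications of Lemma 12. Then $Z=F_N(C_N)$ and $\pi(m_0)=\mu^{m_0}/Z$. ∎

### B.3 The lower bounds

#### The marked ladder

Let $u<j_1<\dots<j_\kappa<v$ be successive closed layers of equal parity. Let $m_0$ put one token in each hub $a_i$ with $i\notin[u,v-1]$, and none elsewhere. In (1), we have $C_i=0$ for $u\le i<v$, and $C_i=1$ otherwise.

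Condition $(L_i)$ is nontrivial only if $i$ is closed and either $i=N$, or $i+1$ is closed with $\ell_{i+1}=0$. It then reads $n_i\ge1$. In these cases $i\notin[u,v-1]$, so $(I_i)$ gives $n_i=1$. Hence $m_0$ is live, and $\mathcal R(m_0)$ is the whole solution set of (1). The size is $O(Nn)$.

Let $\Gamma$ be the cost of this marked net, and put $L=\Gamma+Nn$.

**Lemma 13.** *The series $Z(\mu)$ is a rational function, computed from $0$, $1$ and $\mu$ by a straight-line program with divisions of length $O(L)$.*

*Proof.* Given $\mu\in\Omega$, give each transition $b\to b'$ the rate $\mu^{b'}$, where $\mu_{e_i}=1$. Then $\varphi(b)=\mu^b$ satisfies detailed balance, so $Z(\mu)=\mu^{m_0}/\pi(m_0)$. This gives a computation tree of depth $O(L)$ for $Z$ on $\Omega$.

Descend this tree, starting with the open set $\Omega$. Each comparison tests the sign of a rational function of $\mu$. We shrink the current set to a nonempty open subset on which that sign is constant. The resulting path computes a fraction $A/B$ equal to $Z$ on a nonempty open set. By analyticity, $BZ=A$ on all of $\Omega$, and also on the complex open unit polydisc. ∎

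#### Limits of straight-line programs

We shall specialise $Z$ at points where this program may divide by zero. A rational function is *regular* at $\xi$ if its reduced denominator does not vanish there, or equivalently if it extends holomorphically near $\xi$.

Fix $M\ge2$. Let $T_\xi f$ be the Taylor polynomial of $f$ at $\xi$ up to degree $M$. Define
$$\beta(f)=\max\{\underline L(T_\xi f)\mid f\text{ is regular at }\xi\}.$$

**Lemma 14.** *Let $\psi_0$ and $\psi=(\psi_1,\dots,\psi_\nu)$ be rational functions of at most $L'$ variables, computed together by a program of length at most $L'$ with divisions and complex constants. Suppose that, for some $\xi$, $\psi$ is regular at $\xi$ and $f$ is regular at $\psi(\xi)$. Then $g=\psi_0\cdot(f\circ\psi)$ satisfies $\beta(g)=O\big(M^2(\beta(f)+L')\big)$.*

*Proof.* For $\xi$ in a dense set, the program performs no division by zero at $\xi$, and $f$ is regular at $\psi(\xi)$. Fix such a point. Choose polynomials $f_j\to T_{\psi(\xi)}f$ with circuits of size at most $\beta(f)$. Their degrees are bounded.

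The function $g_j=\psi_0\cdot(f_j\circ\psi)$ has a program of length $O(\beta(f)+L')$ that is defined at $\xi$. Following [13], run it on power series at $\xi$, stored by their homogeneous components up to degree $M$. Each step costs $O(M^2)$ operations, and only nonzero constants are inverted. This gives a division-free circuit of size $O(M^2(\beta(f)+L'))$ for $T_\xi g_j$.

Since $T_\xi g_j\to T_\xi g$, the bound holds for $\underline L(T_\xi g)$. It extends to all regular points of $g$, because $T_\xi g$ is continuous in $\xi$ and a bound on $\underline L$ is preserved under limits. ∎

#### Proof of Theorem 9(1)

We apply Lemma 14 six times.

*Step 1.* Taking $f=1$ and $\psi_0=Z$, Lemma 13 gives $\beta(Z)=O(M^2L)$.

*Step 2: queuing networks with a common population.* Specialise the coordinates of $\mu$ as follows:

- $0$ on the leaves of layers $u$ and $v$, and on the hubs $a_i$ with $u<i<v-1$;
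- $2t$ on $a_{v-1}$;
- $y_{i,l}$ on the leaf $q_{j_i,l}$, for $1\le i\le\kappa$;
- $1/2$ on all other places, including $a_u$.

For small $t$ and $y$, this point lies in the unit polydisc, where $Z$ is regular. Only markings with $\ell_u=\ell_v=0$ contribute. System (1) then splits into three independent parts: $i<u$, $u\le i<v$, and $i\ge v$.

The two outer parts contribute a finite positive constant. In the middle part, the hubs of weight zero are empty, so $\ell_i=(-1)^{i-u}x$ for $u<i<v$, where $x=m(a_u)=m(a_{v-1})\in\mathbb N$ is arbitrary. In particular, each layer $j_i$ has $x$ tokens on its leaves. Dividing by the constant, we obtain
$$S(t,y)=\sum_{x\ge0}t^x\prod_{i=1}^\kappa h_x(y_{i,1},\dots,y_{i,n}),$$
where $h_x$ is the sum of all monomials of degree $x$.

Partial fractions in $\prod_l(1-zy_{i,l})^{-1}$ give the classical formula for closed queuing networks [9]:
$$h_x(y_{i,1},\dots,y_{i,n})=\sum_l\alpha_{i,l}\,y_{i,l}^x,\qquad\alpha_{i,l}=\prod_{l'\ne l}(1-y_{i,l'}/y_{i,l})^{-1}.$$
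Hence
$$S=\sum_{w\in\{1,\dots,n\}^\kappa}\frac{\prod_i\alpha_{i,w_i}}{1-t\,y_w},\qquad y_w=\prod_iy_{i,w_i}.\tag{3}$$

*Step 3: placing the poles.* Assign distinct primes to $1,\dots,M$. For a set $J$, let $g_J$ be the product of its primes, and let $g=g_{\{1,\dots,M\}}$. Label the $n=2\binom Md$ leaves of each layer $j_i$ by symbols $J$ and $J'$, where $J$ ranges over the $d$-element subsets of $\{1,\dots,M\}$. With new variables $\varepsilon$ and $x_{i,J}$, substitute
$$y_{i,J}=g_J,\qquad y_{i,J'}=g_J\,(1-\varepsilon/x_{i,J}),$$
and multiply by $\varepsilon^\kappa(1-gt)$. No denominator in (3) becomes identically zero, so Lemma 14 applies.

*Step 4: taking a residue.* Set $t=1/g$. The quotient $(1-gt)/(1-ty_w)$ equals 1 if $y_w$ is identically $g$. Otherwise it is regular and vanishes at $t=1/g$, for generic $\varepsilon$ and $x$.

If $w$ contains a primed label, then $y_w$ has positive degree in $\varepsilon$. If $w=(J_1,\dots,J_\kappa)$, then $y_w=g$ exactly when the $J_i$ partition $\{1,\dots,M\}$. We obtain
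$$\sum_{J_1\sqcup\dots\sqcup J_\kappa=\{1,\dots,M\}}\ \prod_i\varepsilon\,\alpha_{i,J_i}.$$

*Step 5: merging twin leaves.* The factor of $\alpha_{i,J}$ coming from $J'$ is $x_{i,J}/\varepsilon$. So, when all $x_{i,I}$ are nonzero, $\varepsilon\alpha_{i,J}$ is regular at $\varepsilon=0$. Its value there is $\gamma_Jx_{i,J}$, where
$$\gamma_J=\prod_{I\ne J}(1-g_I/g_J)^{-2}\ne0 .$$
Setting $\varepsilon=0$ gives the polynomial $\sum\prod_i\gamma_{J_i}x_{i,J_i}$, summed over the same partitions.

*Step 6: the permanent.* Split the rows of a generic $M\times M$ matrix $X$ into blocks $B_1,\dots,B_\kappa$ of size $d$. Substitute $x_{i,J}=\gamma_J^{-1}\,\mathrm{per}(X_{B_i,J})$. By Laplace expansion, the result is $\mathrm{per}_M(X)$. Each small permanent costs $O(d2^d)$ operations, and $2^d\le n$ because $\kappa\ge2$.

Steps 2 to 6 each have $L'=(Nn)^{O(1)}$. As $\mathrm{per}_M$ has degree $M$,
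$$\underline L(\mathrm{per}_M)=\beta(\mathrm{per}_M)=O\big(M^{12}(\Gamma+(Nn)^{O(1)})\big).\qquad∎$$

#### Proof of Theorem 9(2)

Write $\mu_{a_{v-1}}=t$, and $\mu_p=1/z_p$ for every other place $p$. Keep numerators and denominators separately in the program of Lemma 13. This gives $A,B\in\mathbb Z[t,z]$, computed by $O(L)$ ring operations, with $B\ne0$ and $BZ=A$ on $\Omega$.

For $w\in\{1,\dots,n\}^\kappa$, let
$$r_w=a_u+a_{v-1}+\sum_iq_{j_i,w_i},\qquad t_w(z)=z_{a_u}\prod_iz_{q_{j_i,w_i}},$$
so that $\mu^{r_w}=t/t_w$. We have $r_w\in K$: take $\ell_i=(-1)^{i-u}$ for $u<i<v$, and $\ell_i=0$ elsewhere.

Any $r\in K$ whose support in $P$ lies in that of $r_w$ is a multiple of $r_w$. To see this, solve the homogeneous form of (1) from the top. It gives $\ell_i=0$ for $i\ge v$, then $\ell_i=(-1)^{i-u}r(a_{v-1})$ for $u<i<v$. Since $\ell_u=0$, it finally gives $r(a_u)=r(a_{v-1})$.

Let the coordinates of $\mu$ in the support of $r_w$, other than $t$, range over $(1/2,1)$. Let those outside the support range over $(0,\eta)$. Then $t_w\le2^{\kappa+1}$. Each of the finitely many generators of $K$ is a multiple of $r_w$ or involves a coordinate smaller than $\eta$. So, for $\eta$ small enough, $\mu\in\Omega$ whenever $0<t<t_w$.

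As $t$ increases to $t_w$, we have $Z\ge\mu^{m_0}/(1-t/t_w)\to\infty$, so $B=A/Z\to0$. Thus $B(t_w(z),z)=0$ on an open set, and therefore identically.

Take a nonzero coefficient of $B$, viewed as a polynomial in $t$, and multiply it by $\prod_{w\ne w'}(t_w-t_{w'})$. This is a nonzero polynomial in $z$ of degree at most $2^{O(L)}+(\kappa+1)n^{2\kappa}=2^{O(L)}$. So it is nonzero at some point $z^*$ whose coordinates are positive integers with $O(L)$ bits.

Each of the $O(Nn)$ coordinates of $z^*$ is built from 1 in $O(L)$ operations. Hence $f(t)=B(t,z^*)$ is nonzero, has $\tau(f)=O(L^2)$, and vanishes at the $n^\kappa$ distinct integers $t_w(z^*)$. ∎

#### Proof of Corollary 10

1. Take $N=2k+1$ with exactly the odd layers open, and $d=1$. Then $M=k-2$, $n=2M$ and $s=O(M^2)$. By Theorem 9(1), polynomial cost would contradict (H1).

2. Fix the pattern, so that its ladders have cost $O(n^e)$.

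   Under (H2), there is $\delta_0>0$ with $\underline L(\mathrm{per}_M)\ge2^{\delta_0M}$ for infinitely many $M$. Since $\underline L(\mathrm{per}_M)$ is nondecreasing, $\underline L(\mathrm{per}_{\kappa d})\ge2^{\delta_0\kappa(d-1)}$ for infinitely many $d$. Also $n=2\binom{\kappa d}d\le2(3\kappa)^d$. Letting $d$ grow in Theorem 9(1) gives $\max(e,c)\ge\delta_0\kappa/\log_2(3\kappa)$.

   Under (H3), with exponent $c'$, Theorem 9(2) gives $n^\kappa=O(n^{2c'\max(e,1)})$. Hence $\max(e,1)\ge\kappa/(2c')$.

   In both cases the claim follows once $k$ exceeds an absolute constant.

3. Combine item 2 with Theorem 8. ∎

### B.4 Markings in binary

We prove Theorem 11. Reachable markings have polynomial bit size, and Proposition 4 recognises them in polynomial time. So the problem is in #P. Hardness takes four steps.

#### From markings to volumes

For $C\in\mathbb R^N$, let $\Delta(C)$ be the polytope of points $(x_i,y_i)_{i\le N}\ge0$ such that
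$$x_i+y_i+x_{i+1}+2y_{i+1}\le C_i\qquad(1\le i\le N),$$
where $x_{N+1}=y_{N+1}=0$.

For integers $C_i\ge2$, the marking $m_C=\sum_iC_i\,p_{i,0}$ is live. The solutions of its invariants correspond to the integer points of $\Delta(C)$. Here $x_i=m(p_{i,1})$, $y_i=m(p_{i,2})$, and $m(p_{i,0})$ is the slack of constraint $i$. Every $(L_i)$ holds if all slacks are at least 2.

For any $C'$, the unit cubes whose lower corners are the integer points of $\Delta(C')$ cover $\Delta(C')$ and lie in $\Delta(C'+5)$. Hence
$$\operatorname{vol}\Delta(C-2)\le|\mathcal R(m_C)|\le\operatorname{vol}\Delta(C+5).$$
Now let $C$ be rational with entries at least 1, and let $\Lambda\ge2$ be an integer with $\Lambda C$ integral. Then
$$(\Lambda-2)^{2N}\operatorname{vol}\Delta(C)\le|\mathcal R(m_{\Lambda C})|\le(\Lambda+5)^{2N}\operatorname{vol}\Delta(C).$$
Moreover, $\operatorname{vol}\Delta(C)\le(\max_iC_i)^{2N}$. So one oracle call gives this volume within $2^{-b}$, using a $\Lambda$ whose bit size is polynomial in $b$ and the bit size of $C$.

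#### From volumes to runs of a counter

Fix positive integers $C_1,\dots,C_{N-1}$. Let $V_i(z)$ be the volume of the $i$-layer polytope $\Delta(C_1,\dots,C_{i-1},z)$. It is continuous, and zero for $z\le0$. For $z>0$ we have $V_1(z)=z^2/2$ and
$$V_i(z)=\iint_{x,y\ge0,\ x+y\le z}V_{i-1}(C_{i-1}-x-2y)\,dx\,dy .$$
If $G''=V_{i-1}$, this integral equals $\tfrac12G(C_{i-1})-G(C_{i-1}-z)+\tfrac12G(C_{i-1}-2z)$. Thus
$$V_i''(z)=-V_{i-1}(C_{i-1}-z)+2V_{i-1}(C_{i-1}-2z)\qquad(z>0).$$
By induction, $V_i$ is a polynomial of degree at most $2i$ between consecutive multiples of $2^{1-i}$.

Let $D_i=V_i^{(2i)}$, evaluated at non-dyadic points. It vanishes for $z<0$. For $z>0$ we have $D_1(z)=1$ and
$$D_i(z)=-D_{i-1}(C_{i-1}-z)+2^{2i-1}D_{i-1}(C_{i-1}-2z).$$
So $D_N(z)$ is a weighted count of runs of a counter that starts at $z$ and must stay positive. For $i=N,\dots,2$ in turn, the counter does one of two moves:

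- it *reflects*, $z\mapsto C_{i-1}-z$, with weight $-1$;
- it *doubles*, $z\mapsto C_{i-1}-2z$, with weight $2^{2i-1}$.

The weight of a run is the product of the weights of its moves. In particular, $D_N(z)$ is an integer.

Let $z_0\ge1$ belong to $\frac13+\mathbb Z$, and put $\eta=2^{-N}/(6N)$. The interval $[z_0,z_0+2N\eta]$ contains no multiple of $2^{1-N}$. Hence
$$D_N(z_0)=\eta^{-2N}\sum_{l=0}^{2N}(-1)^l\binom{2N}{l}V_N(z_0+l\eta).$$
Knowing these volumes within $(\eta/2)^{2N}/4$ determines $D_N(z_0)$ by rounding. It is thus computable in polynomial time with $2N+1$ oracle calls.

#### The source problem

Counting the perfect matchings of a bipartite graph is #P-hard [14]. Take such a graph with vertices $0,\dots,2h-1$, and let $B\geq2$ exceed its number of edges. Give the edge $\{a,b\}$ the value $B^a+B^b$, and let $W=\sum_{a<2h}B^a$.

No carries occur, so the sets of edges of total value $W$ are exactly the perfect matchings. Each has $h$ elements. Adding an item of value $W+1$ if necessary, we get values $w_1,\dots,w_r$ with $r$ even and positive.

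#### From subsets to runs

Put $N=3r+3$ and
$$E=2^r\Big(1+W+\sum_jw_j\Big),\qquad Y_j=100E\cdot8^{r-j},\qquad d_j=-(-2)^jw_j .$$
The counter starts at $z_0=Y_0+\frac13$. The constants $C_{N-1},\dots,C_1$ are, in this order, the triples
$$5Y_{j-1},\qquad5Y_{j-1}+d_j,\qquad2Y_{j-1}+Y_j+d_j\qquad(j=1,\dots,r),$$
followed by $Y_r+2^rW+(2^r+2)/3$ and by $1$. All of them are positive integers.

We claim that a run which survives to the end makes one binary choice $\gamma_j$ in triple $j$, after which its counter is
$$Y_j+u_j,\qquad u_j=(-2)^j\Big(\frac13+\sum_{l\le j}\gamma_lw_l\Big).$$
Note that $|u_j|,|d_j|\le E$. For the inductive step, write $Y=Y_{j-1}=8Y_j$, $u=u_{j-1}$ and $d=d_j$.

The first move gives $5Y-2^\alpha(Y+u)\ge3Y-2E$, where $\alpha\in\{0,1\}$. Doubling would now make the counter negative. So the second move reflects, and gives $d+2^\alpha(Y+u)>0$. The third move gives
$$2Y+Y_j+d-2^\gamma d-2^{\alpha+\gamma}(Y+u),\qquad\gamma\in\{0,1\}.$$

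- If $\alpha=\gamma=1$, this value is negative.
- If $\alpha=\gamma=0$, it equals $9Y_j-u\ge8Y_j$. This exceeds the next constant, so the run dies at the next move.
- If $\alpha+\gamma=1$, it equals $Y_j-2u-\gamma d=Y_j+u_j>0$, with $\gamma_j=\gamma$.

This proves the claim, and shows that every sequence $(\gamma_j)$ gets through the $r$ triples.

At the next constant, which is at most $Y_r+E$, doubling gives a negative value. Reflecting gives $2^r(W-\sum_j\gamma_jw_j)+\frac23$. The last constant is 1, so the run survives only if this value lies in $(0,1)$, that is, only if $\sum_j\gamma_jw_j=W$. In that case it survives in exactly one way, by reflecting $\frac23$ to $\frac13$. Surviving runs are therefore in bijection with perfect matchings.

It remains to compare their weights. Let $i_j=N-3(j-1)$. Triple $j$ contains two reflections and one doubling, and has weight $2^{2i_j-1}16^{-\gamma_j}$. The last two moves together have weight 1. Every surviving run has $\sum_j\gamma_j=h$. Hence
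$$D_N(z_0)=16^{-h}\Big(\prod_{j=1}^r2^{2i_j-1}\Big)\cdot\#\{\text{perfect matchings}\},$$
which completes the reduction. ∎
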